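# Semi-Infinite Programming: A Short Proof that Strong Stability implies EMFCQ

Claude

*Autonomous unpublished manuscript*

Dorsch, Günzel, Guerra-Vázquez and Rückmann proved that the extended Mangasarian-Fromovitz constraint qualification (EMFCQ) holds at every strongly stable stationary point of a semi-infinite program with $C^2$-data and a compact index set. Strong stability is understood in Kojima's sense, with $C^2$-perturbations of both the objective and the constraints. We give a short, self-contained proof of their theorem. It uses three explicit polynomial perturbations, and a single argument replaces the four subcases of the original proof.

*Keywords:* Semi-infinite programming, strong stability, extended Mangasarian-Fromovitz constraint qualification, polynomial perturbation

*Mathematics Subject Classification:* 90C34, 90C31

## 1. Introduction

This note concerns the optimization problem

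$$SIP(f,H,G)\qquad \text{minimize } f(x) \text{ subject to } x\in M[H,G],$$

$$M[H,G]=\{x\in\mathbb R^n \mid h_i(x)=0,\ i\in I,\ \ G(x,y)\ge 0,\ y\in Y\}.$$

Here $I=\{1,\dots,m\}$ may be empty, $H=(h_1,\dots,h_m)$, and $Y\subset\mathbb R^r$ is compact. The functions $f,h_i:\mathbb R^n\to\mathbb R$ and $G:\mathbb R^n\times\mathbb R^r\to\mathbb R$ are of class $C^2$. Background on such problems can be found in the survey [4].

A stationary point is strongly stable if every $C^2$-small perturbation of the data has exactly one stationary point nearby, and this point tends to the original one as the perturbation tends to zero. The notion is due to Kojima [5]. Rückmann [6] carried it over to semi-infinite problems and characterized it under EMFCQ. Günzel and Jongen [3] showed that, for finitely many constraints, strong stability itself forces the Mangasarian-Fromovitz condition. Dorsch, Günzel, Guerra-Vázquez and Rückmann [2, Theorem 3.4] proved the semi-infinite version. We reprove their theorem with the same hypotheses and conclusion.

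The proof in [2], which builds on [3], is the only proof of this theorem known to us. It first establishes uniqueness and closedness properties of Fritz-John points. It then treats four subcases, determined by the ranks of certain families of gradients. In two of them the constraints are shifted until the feasible set becomes locally empty. In the other two the objective is tilted and inequalities are relaxed until the given point ceases to be stationary.

We borrow both kinds of perturbation from [2], as well as the use of a limiting direction. We also borrow the device of restoring stationarity by adding multiples of the linearized objective to the constraints, without disturbing a second stationary point [2, Propositions 3.1 and 3.2]. In [2] this device is traced back to the Perturbation Lemma of [3].

The new point is to use the two kinds of perturbation in succession rather than as alternatives. If EMFCQ fails, we shift all constraints at once, using a multiplier that certifies the failure. The stationary points of the shifted problems then supply the direction in which to tilt the objective. This removes the subcases, the coordinate transformation eliminating the equalities, and the choice of a minimal dependent family of gradients. Fritz-John points are not needed, and two polynomials take the place of the cut-off functions and partitions of unity.

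Section 2 fixes the definitions and derives the standard multiplier consequence of a failure of EMFCQ. Section 3 contains the proof of the theorem.

## 2. Definitions and basic results

Gradients are row vectors, $\|\cdot\|$ is the Euclidean norm, and $\operatorname{cl}B_\delta(\bar x)$ is the closed ball of radius $\delta$ about $\bar x$. Empty sums equal $0$ and empty products equal $1$. The definitions below are those of [2].

### Stationary points

For $x\in M[H,G]$, the active index set is $Y_0(x)=\{y\in Y\mid G(x,y)=0\}$.

**Definition 2.1.** A point $x\in M[H,G]$ is a *stationary point* of $SIP(f,H,G)$ if $Df(x)$ is a finite linear combination of the vectors $Dh_i(x)$, $i\in I$, and $D_xG(x,y)$, $y\in Y_0(x)$, in which the vectors $D_xG(x,y)$ have nonnegative coefficients.

### Strong stability

For a $C^2$-perturbation $(\tilde f,\tilde H,\tilde G)$ and a compact set $U\subset\mathbb R^n$, let $\operatorname{norm}((\tilde f,\tilde H,\tilde G),U)$ be the maximum, over $x\in U$, $y\in Y$ and $i\in I$, of the absolute values of $\tilde f,\tilde h_i,\tilde G$ and the norms of their first and second derivatives. We only use that this is a finite seminorm.

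**Definition 2.2.** A stationary point $\bar x$ of $SIP(f,H,G)$ is *strongly stable* if there are $\delta^*>0$ and numbers $\gamma(\delta)>0$, $\delta\in(0,\delta^*]$, with the following property. Whenever

$$\operatorname{norm}((\tilde f,\tilde H,\tilde G),\operatorname{cl}B_{\delta^*}(\bar x))\le\gamma(\delta),$$

the problem $SIP(f+\tilde f,H+\tilde H,G+\tilde G)$ has exactly one stationary point in $\operatorname{cl}B_{\delta^*}(\bar x)$, and this point lies in $\operatorname{cl}B_\delta(\bar x)$.

### Constraint qualification

*EMFCQ* holds at $\bar x\in M[H,G]$ if the vectors $Dh_i(\bar x)$, $i\in I$, are linearly independent and some $\xi\in\mathbb R^n$ satisfies

$$Dh_i(\bar x)\xi=0,\quad i\in I,\qquad D_xG(\bar x,y)\xi>0,\quad y\in Y_0(\bar x). \tag{1}$$

A *singular multiplier* of $(H,G)$ at $\bar x\in M[H,G]$ consists of a vector $\lambda\in\mathbb R^m$, indices $y^1,\dots,y^q\in Y_0(\bar x)$ and numbers $\mu_1,\dots,\mu_q>0$, where $q=0$ is allowed, such that

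$$\sum_{i\in I}\lambda_iDh_i(\bar x)+\sum_{j=1}^q\mu_jD_xG(\bar x,y^j)=0,\qquad \kappa:=\|\lambda\|^2+\sum_{j=1}^q\mu_j>0. \tag{2}$$

The next lemma is classical (cf. [1] and [2, Lemma 2.4]). We include the usual nearest point argument.

**Lemma 2.3.** *If EMFCQ fails at $\bar x\in M[H,G]$, then $(H,G)$ has a singular multiplier at $\bar x$.*

**Proof.** A linear dependence among the $Dh_i(\bar x)$ gives (2) with $q=0$. If there is none, then (1) has no solution, and in particular $Y_0(\bar x)\neq\emptyset$. The nonempty convex set

$$C=\operatorname{conv}\{D_xG(\bar x,y)\mid y\in Y_0(\bar x)\}+\operatorname{span}\{Dh_i(\bar x)\mid i\in I\}$$

is closed, being the sum of a compact set and a subspace. Its element $\xi^\top$ of least norm satisfies $v\xi\ge\|\xi\|^2$ for all $v\in C$. The choices $v=\xi^\top\pm Dh_i(\bar x)$ and $v=D_xG(\bar x,y)$ show that $\xi$ would solve (1) if it were nonzero. Hence $0\in C$, which gives (2). □

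## 3. Results

We translate the feasible point under consideration to $\bar x=0$. For a constant or a real-valued function $\psi$ of $x$, we write $H+\psi\lambda=(h_i+\lambda_i\psi)_{i\in I}$.

The first proposition finds a direction orthogonal to all gradients occurring in (2).

**Proposition 3.1.** *Let $(\lambda,\mu_j,y^j)$ be a singular multiplier of $(H,G)$ at $0$. Suppose that for all small $\varepsilon>0$ there are points $x_\varepsilon\in M[H-\varepsilon\lambda,G-\varepsilon]$, with $x_\varepsilon\to0$ as $\varepsilon\downarrow0$. Then some unit vector $u$ satisfies*

$$Dh_i(0)u=0,\quad i\in I,\qquad D_xG(0,y^j)u=0,\quad j=1,\dots,q. \tag{3}$$

**Proof.** Put $\varphi(x)=\sum_i\lambda_ih_i(x)+\sum_j\mu_jG(x,y^j)$. Then $\varphi(0)=0$, and $D\varphi(0)=0$ by (2). Since $h_i(x_\varepsilon)=\varepsilon\lambda_i$ and $G(x_\varepsilon,y^j)\ge\varepsilon$, we have

$$0<\kappa\varepsilon\le\varepsilon\|\lambda\|^2+\sum_{j=1}^q\mu_jG(x_\varepsilon,y^j)=\varphi(x_\varepsilon)=o(\|x_\varepsilon\|).$$

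Thus $x_\varepsilon\ne0$ and $\varepsilon=o(\|x_\varepsilon\|)$, so $h_i(x_\varepsilon)=o(\|x_\varepsilon\|)$ for every $i$. All summands are nonnegative and $\mu_j>0$, so also $G(x_\varepsilon,y^j)=o(\|x_\varepsilon\|)$ for every $j$. The functions $h_i$ and $G(\cdot,y^j)$ vanish at $0$. Their first order expansions therefore give (3) for any accumulation point $u$ of $x_\varepsilon/\|x_\varepsilon\|$ as $\varepsilon\downarrow0$. □

The second proposition makes $0$ stationary while preserving another stationary point.

**Proposition 3.2.** *Let $(\lambda,\mu_j,y^j)$ be a singular multiplier of $(H,G)$ at $0$, and let $z\neq0$ be a stationary point of $SIP(f,H,G)$. Put*

$$\psi(x)=\|x-z\|^2\,Df(0)x.$$

*Then, for every $t>0$, both $z$ and $0$ are stationary points of $SIP(f,H+t\psi\lambda,G+t\psi)$.*

**Proof.** Since $\psi(z)=0$ and $D\psi(z)=0$, the values and gradients of all constraints at $z$ are unchanged. Hence $z$ remains stationary.

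Since $\psi(0)=0$, the point $0$ remains feasible and the $y^j$ remain active. From (2) and $D\psi(0)=\|z\|^2Df(0)$ we obtain

$$\sum_{i\in I}\lambda_iD(h_i+t\lambda_i\psi)(0)+\sum_{j=1}^q\mu_jD_x(G+t\psi)(0,y^j)=t\kappa\|z\|^2Df(0).$$

Division by $t\kappa\|z\|^2>0$ shows that $0$ is stationary. □

We can now prove the theorem of [2].

**Theorem 3.3.** *Let $f,H,G$ be of class $C^2$ and let $Y$ be compact. Then EMFCQ holds at every strongly stable stationary point of $SIP(f,H,G)$.*

**Proof.** Suppose that $0$ is a strongly stable stationary point at which EMFCQ fails. With the notation of Definition 2.2, put $B=\operatorname{cl}B_{\delta^*}(0)$ and $\gamma=\gamma(\delta^*)$. Let $(\lambda,\mu_j,y^j)$ be a singular multiplier at $0$, as provided by Lemma 2.3.

*Step 1: shift the constraints.* By strong stability, for small $\varepsilon>0$ the problem $SIP(f,H-\varepsilon\lambda,G-\varepsilon)$ has a unique stationary point $x_\varepsilon$ in $B$, and $x_\varepsilon\to0$ as $\varepsilon\downarrow0$. Stationary points are feasible, so Proposition 3.1 yields a unit vector $u$ satisfying (3).

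*Step 2: tilt the objective along $u$.* Put

$$\hat f(x)=f(x)+s\,u^\top x,\qquad \hat G(x,y)=G(x,y)+s\prod_{j=1}^q\|y-y^j\|^2.$$

Fix $s>0$ so small that $\operatorname{norm}((\hat f-f,0,\hat G-G),B)<\gamma$ and

$$D\hat f(0)u=Df(0)u+s\neq0.$$

Both summands of $\hat G(0,y)$ are nonnegative on $Y$. Hence $0\in M[H,\hat G]$, and its active index set is exactly $\{y^1,\dots,y^q\}$. Since $D_x\hat G=D_xG$, the data $(\lambda,\mu_j,y^j)$ also form a singular multiplier of $(H,\hat G)$ at $0$.

By (3), the gradients at $0$ of all equality constraints and all active inequality constraints of $SIP(\hat f,H,\hat G)$ annihilate $u$, whereas $D\hat f(0)$ does not. So $0$ is not stationary for this problem. By strong stability the problem has a stationary point $z\in B$, and necessarily $z\ne0$.

*Step 3: make $0$ stationary again.* Apply Proposition 3.2 to $(\hat f,H,\hat G)$ and $z$. It gives a polynomial $\psi$ such that, for every $t>0$, the problem $SIP(\hat f,H+t\psi\lambda,\hat G+t\psi)$ has the two distinct stationary points $0$ and $z$ in $B$. For small $t$, its data still differ from $(f,H,G)$ by less than $\gamma$ in the seminorm on $B$. This contradicts the uniqueness in Definition 2.2. □

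**Remark 3.4.** The proof applies Definition 2.2 only to polynomial perturbations of degree at most three in $x$. It uses no second derivatives of $f,H,G$, and it does not require $Y$ to be infinite.
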